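\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hQ}{\hat{\mathcal{Q}}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{\LARGE \bf Mode-Detectability with Interval Observers: A Counterexample\\ and a Rank Condition for Nearly Linear Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines when a bank of interval observers discards every false mode of an attacked hidden mode system with bounded noise. Khajenejad, Jin and Yong (arXiv:2111.01873, Theorem~1) state that an observer stability condition and a destabilizing attack policy are enough. That statement is false: we give a scalar two-mode system that meets its hypotheses and defeats every elimination rule that always retains the true mode. We then give a short, self-contained proof of a replacement. It assumes that i) the dynamics and output maps are linear up to bounded errors, ii) the observer stays within the corresponding affine bounds, and iii) each pair of modes satisfies a rank condition on and outside the unit circle. All false modes are then eliminated on every unbounded run if the interval widths are bounded. They are eliminated within a uniform time if the widths grow at most polynomially and the state grows exponentially, uniformly over runs. If the policies also have known slopes and the rank condition fails, a linear system with the same slopes has an unbounded run on which the mode cannot be identified.
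\end{abstract}

\section{Introduction}
An operator who does not know which sensors or switches of a plant are compromised can run one set-valued observer per hypothesis, or \emph{mode}, and drop the modes that the measurements contradict. The scheme identifies the attack only if every false mode is dropped in finite time, a property called \emph{mode-detectability}. The main theorem of \cite{KJY} derives this property from conditions imposed on each mode separately. However, two modes that each satisfy those conditions may produce the same measurements.

\emph{Literature review.}
The observer bank in \cite{KJY} combines the interval observer of \cite{KJYacc} with the elimination scheme of \cite{KYlin,KYnl}. The mode-detectability result \cite[Theorem~4]{KYlin} contains hypotheses on pairs of modes, which have no counterpart in \cite{KJY}. Pairwise tests are standard elsewhere, e.g., for jump linear systems \cite{VCS}, switching systems under sparse attacks \cite{FDD} and switched affine models with bounded noise \cite{HYO}. It is also well known that an attack on one of two sensors cannot in general be located \cite{FTD}. Our counterexample is an instance of this ambiguity.

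Two works are closest to our positive result. Sun, Cho and Hwang \cite{SCH} call two linear attack modes discernible if a large impact on the plant forces their outputs apart, and they study this through an augmented system. Nakahira and Mo \cite[Lemmas~2 and~5]{NM} use detectability to compare two linear estimators that both pass their residual tests. We take the idea of comparing two surviving explanations from these works, and the polynomial treatment of detectability from behavioral systems theory \cite{PW}.

\emph{Contributions.}
We set out to simplify the proof of \cite[Theorem~1]{KJY}, but the theorem cannot be proved as stated. Theorem~\ref{thm:false} refutes it, on a bounded and on an unbounded state space, for every observer that retains the true mode. We know of no earlier correction.

We then prove a statement with different hypotheses (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It concerns modes that are linear up to bounded errors and pairwise detectable, and observers that respect the global affine bounds. Under the conventions in Section~\ref{sec:obs}, these include the observer of \cite{KJY}. The proof picks one point from each interval of a surviving mode and applies B\'ezout's identity. It uses no lemma of \cite{KJY}, and no Jacobians, mixed monotonicity or instability theorem. Growth of the state has to be assumed, and Proposition~\ref{prop:escape} gives a test for it.

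\section{Preliminaries}
\emph{Notation.}
We write $\|\cdot\|$ for the maximum norm. For a matrix $M$, $|M|$ is its entrywise absolute value, $M^\dagger$ its pseudoinverse and $\varrho(M)$ its spectral radius. A \emph{box} $S=[\underline s,\overline s]$ has width vector $\Delta(S)=\overline s-\underline s$. The smallest box containing a bounded set $T$ is $\hull(T)$, so that $\Delta(\hull(MS))=|M|\Delta(S)$. The forward shift is $(\sigma\eta)_j=\eta_{j+1}$.

We need one classical fact about polynomial matrices (cf.\ \cite{PW}), which we prove in finite-horizon form.

\begin{prop}[Bounded Defects]\label{prop:bezout}
Let the real pencil $P(\lambda)=\lambda P_1+P_0$ have full column rank for every complex $\lambda$ with $|\lambda|\ge1$. There are $c>0$ and $N\ge1$, depending only on $P$, with the following property. If $k\ge1$ and $\|(P(\sigma)\eta)_j\|\le\varepsilon$ for $1\le j<k+N$, then each coordinate $i$ satisfies
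\[
|\eta_{k,i}|\le c\Big(\varepsilon+\max_{1\le j\le N}|\eta_{j,i}|\Big).
\]
\end{prop}
\begin{proof}
Let $\pi$ be the monic greatest common divisor of the maximal minors of $P$. The rank of $P$ drops at every root of $\pi$, so all these roots lie in the open unit disc. If $S$ selects the rows of a maximal minor, then $\operatorname{adj}(SP)\,SP=\det(SP)I$. Combining these identities by B\'ezout's identity gives a polynomial matrix $U$ with $UP=\pi I$.

Put $N=\deg U+1\ge\deg\pi$. Applying $U(\sigma)$ to $P(\sigma)\eta$ gives $\|(\pi(\sigma)\eta)_j\|\le c_1\varepsilon$ for $1\le j\le k$, with $c_1$ depending only on $U$. If $\pi=1$, we are done. Otherwise each coordinate of $\eta$ obeys a scalar recursion with characteristic polynomial $\pi$ and forcing at most $c_1\varepsilon$. The powers of its companion matrix have summable norms, and the bound follows.
\end{proof}

\section{Problem Statement}
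\noindent\textbf{\emph{System Assumptions.}}
As in \cite{KJY}, with known inputs suppressed, mode $q$ in a finite set $\cQ$ is described by
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=f^q(z_k,w_k), & y_k&=g^q(z_k,v_k),\\
z_k&=(x_k,d_k), & d_k&=\mu^q(x_k).
\end{aligned}
\end{equation}
Here $x_k\in\mathbb R^n$ is the state, $d_k\in\mathbb R^p$ the attack and $y_k$ the measurement. The maps $f^q,g^q$ and the attack policy $\mu^q$ are Lipschitz. The vectors $x_0,w_k,v_k$ lie in given bounded boxes $\mathcal X_0,\mathcal W,\mathcal V$. A \emph{run} is a solution of \eqref{eq:sys} in one fixed mode $q^*$, the true mode.

\begin{defn}[Sound Rules]
An elimination rule computes sets $\cQ=\hQ_0\supseteq\hQ_1\supseteq\cdots$, where $\hQ_k$ depends only on the model data and $y_0,\dots,y_k$. It is sound if $q^*\in\hQ_k$ for every run and every $k$.
\end{defn}

Soundness is what \cite[Lemma~1 and Proposition~4]{KJY} assert for Algorithm~1 of that paper. Without it, one could eliminate all false modes by discarding every mode.

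Our positive results use the following assumption.

\begin{assumption}[Nearly Linear Modes]\label{ass:lin}
There are known matrices $A_q,C_q$ and a constant $\beta$ such that
\[
\|f^q(z,w)-A_qz\|\le\beta,\qquad \|g^q(z,v)-C_qz\|\le\beta
\]
for all $q\in\cQ$, $z\in\mathbb R^{n+p}$, $w\in\mathcal W$ and $v\in\mathcal V$. For each $q$ in a possibly empty set $\cQ_b\subseteq\cQ$, there is also a known $M_q$ with $\|\mu^q(x)-M_qx\|\le\beta$ for all $x\in\mathbb R^n$.
\end{assumption}

These are the global affine abstractions of \cite[(1)]{KJY}, taken on the whole space. That paper introduces them on a bounded space, but its proof of mode-detectability relies on them while the state tends to infinity. It uses policy slopes for all modes, which corresponds to $\cQ_b=\cQ$.

\begin{problem}
For the system \eqref{eq:sys},
\begin{enumerate}[i)]
\item decide whether the hypotheses of \cite[Theorem~1]{KJY} force a sound rule to eliminate all false modes;
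\item find conditions that do so under Assumption~\ref{ass:lin}.
\end{enumerate}
\end{problem}

\section{Observer Design}\label{sec:obs}
\subsection{The Observer Bank: An Overview}
For each retained mode, the observer maintains a box $Z^q_k=X^q_k\times D^q_k$, starting from a fixed bounded box $Z^q_0$. Let $\cB$ denote the cube $[-\beta,\beta]^m$ of whichever dimension $m$ is needed, and set
\[
Y^q_k=\hull(A_qZ^q_{k-1})+\cB .
\]
Let $r^q_i=0$ if row $i$ of $I-C_q^\dagger C_q$ vanishes, and $r^q_i=1$ otherwise. We use only the following properties, required whenever $k\ge1$ and $q\in\hQ_k$.
\begin{enumerate}[(O1)]
\item $Z^q_k$ is nonempty and $X^q_k\subseteq Y^q_k$.
\item If $q\in\cQ_b$, then $D^q_k\subseteq\hull(M_qY^q_k)+\cB$.
\item $y_k\in\hull(C_qZ^q_k)+\cB$.
\item If $r^q_i=0$, then the $i$th side of $Z^q_k$ lies in the $i$th side of $\hull(C_q^\dagger(y_k+\cB))$.
\end{enumerate}
They can be enforced by intersecting boxes and discarding a mode when (O1) or (O3) fails. If $z_{k-1}\in Z^{q^*}_{k-1}$, these intersections do not remove $z_k$, by Assumption~\ref{ass:lin}. Hence the four properties are compatible with soundness.

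Algorithm~1 of \cite{KJY} has these properties under the following conventions, where equation numbers refer to that paper:
\begin{itemize}
\item the abstraction offsets omitted from (10a) are restored;
\item for $q\in\cQ_b$, the learned policy bounds are clipped to the global abstraction, as constraint (2b) requires;
\item the update includes one pass with the global slope $C_q$;
\item the residual is computed from the updated box, and a mode with an empty box is discarded.
\end{itemize}
To see this, take $\beta$ large enough to cover the noise and offset terms of the global abstractions. Constraint (2b) places each local abstraction inside the global one at the vertices of its box, and affine functions attain their extrema at vertices. Thus (8a) and (12) give (O1), and (10a) gives (O2), since the update (14) only shrinks boxes. In the same way, the test (18) with the output bounds (4) gives (O3). One pass of (14)--(16) with slope $C_q$ gives (O4).

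\subsection{Properties of Mode-Matched Observers}
For $q\in\hQ_k$, let
\[
\delta^q_k=\max_{0\le j\le k}\|\Delta(Z^q_j)\|.
\]
The next lemma is a variant of the width recursions in \cite{KJYacc,KJY}. Its matrix differs from the one in \cite[(20)]{KJY} because the attack is estimated from the predicted box, not the previous one.

\begin{lem}[Widths]\label{lem:width}
Suppose (O1), (O2) and (O4) hold. For $q\in\cQ_b$, define
\[
\Gamma_q=\operatorname{diag}(r^q)\begin{bmatrix}I\\ |M_q|\end{bmatrix}|A_q| .
\]
For $q\notin\cQ_b$, assume $r^q_i=0$ at all attack coordinates and use the same formula with $0$ in place of $|M_q|$. Then $\delta^q_k$ is bounded by a constant if $\varrho(\Gamma_q)<1$, and by a polynomial in $k$ if $\varrho(\Gamma_q)\le1$. Both bounds are independent of the run.
\end{lem}
\begin{proof}
Write $\Delta_k=\Delta(Z^q_k)$. We have $\Delta(Y^q_k)=|A_q|\Delta_{k-1}+2\beta\mathbf 1$. Use (O1) or (O2) at the coordinates with $r^q_i=1$, and (O4) at the others. This gives $\Delta_k\le\Gamma_q\Delta_{k-1}+b$ for a constant vector $b$. Since $\Gamma_q$ is nonnegative, $\Delta_k\le\Gamma_q^k\Delta_0+\sum_{j<k}\Gamma_q^jb$. The powers of $\Gamma_q$ decay geometrically in the first case and grow at most polynomially in the second.
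\end{proof}

\section{Mode-Detectability}
\begin{defn}[Mode-Detectability]\label{def:md}
System \eqref{eq:sys} is mode-detectable under a rule if, for every run, there is $K$ such that $\hQ_k\subseteq\{q^*\}$ for all $k\ge K$. It is uniformly mode-detectable if one $K$ serves for all runs.
\end{defn}

These are the two possible readings of \cite[Definition~6]{KJY}. The counterexample below violates even the weaker one.

\subsection{The Original Conditions Are Not Sufficient}
Theorem~1 of \cite{KJY} claims mode-detectability when every mode satisfies the following hypotheses.
\begin{enumerate}[(H1)]
\item The maps $f^q,g^q$ are known, Lipschitz and mixed-monotone, and $\mu^q$ has a known Lipschitz constant. The attack has a fixed number of nonzero entries, and the true mode is constant.
\item The midpoint of the known interval bounds on the closed-loop Jacobian $J^f_x+J^f_dJ^\mu$ has an eigenvalue whose real part is outside $[0,1]$.
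\item The decomposition function of $f^q$ is built from bounds on its derivatives. Moreover, there are diagonal $0$--$1$ matrices $D_1,D_2,D_3$ with $D_1r^q=0$ and
\[
\big\|(D_1|C_q^\dagger|D_2|C_q|+I-D_1)\,\mathcal A_q^{f,\mu}(D_3)\big\|_2\le1 .
\]
\end{enumerate}
In (H3), $C_q$ is the slope of the global abstraction of $g^q$. The form of the matrix $\mathcal A_q^{f,\mu}(D_3)$ will not matter.

Let $\cQ=\{1,2\}$, and let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. Consider a scalar plant with two sensors, where mode $q$ attacks sensor $q$:
\begin{equation}\label{eq:ce}
\begin{aligned}
x_{k+1}&=\varphi(x_k)+w_k,\\
y_k&=(e_1+e_2)x_k+e_qd_k+v_k,\\
\mu^1(x)&=x/2,\qquad \mu^2(x)=-x/3,
\end{aligned}
\end{equation}
with $\mathcal X_0=[2,3]$, $|w_k|\le1$ and $\|v_k\|\le1$.

\begin{thm}[Counterexample]\label{thm:false}
In \eqref{eq:ce}, take either
\begin{enumerate}[(a)]
\item $\varphi(x)=3x$ on $\mathbb R$, or
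\item $\varphi(x)=3\tanh x$ on the invariant interval $[-4,4]$.
\end{enumerate}
Then (H1)--(H3) hold for both modes. Every run diverges in case (a), and every run is bounded in case (b). In neither case is the system mode-detectable under any sound rule, even one that is given both policies.
\end{thm}
\begin{proof}
In case (a), $x_k\ge1$ implies $x_{k+1}\ge2x_k$, so $x_k\ge2^{k+1}$. In case (b), $x\ge1$ implies $2<\varphi(x)<3$, so every run stays in $[1,4]$. In particular, the scalar attack never vanishes.

The maps $f^q,g^q$ have bounded derivatives and are nondecreasing in every argument, and the policies are linear. This gives (H1) and the decomposition function in (H3). Since $J^f_d=0$, the closed-loop Jacobian is $\varphi'$. The midpoint of its range is $3$ in case (a) and exceeds $3/2$ in case (b), which gives (H2). The matrix $C_q=[\,e_1+e_2\;\;e_q\,]$ is invertible, so $r^q=0$. Taking $D_1=I$ and $D_2=0$ makes the norm in (H3) zero.

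Now set $v_k=0$, and let $t_k=3^k$ in case (a) and $t_k=1$ in case (b). Consider
\[
x_k=2t_k\ \text{ in mode }1,\qquad x_k=3t_k\ \text{ in mode }2 .
\]
Both are runs. In case (a) they use $w_k=0$. In case (b) they use $w_k=2-\varphi(2)$ and $w_k=3-\varphi(3)$, respectively, and both values lie in $(-1,1)$. The two runs have the same output $y_k=(3t_k,2t_k)^\top$, so any rule returns the same $\hQ_k$ on both. A sound rule therefore has $\hQ_k=\{1,2\}$ for all $k$.
\end{proof}

The example locates two errors in the argument of \cite{KJY}. First, case (b) contradicts \cite[Corollary~2]{KJY}, according to which (H2) makes the state unbounded. Second, the argument assumes that the output interval of a \emph{false} mode contains that mode's output evaluated at the \emph{true} state. In case (a) with $q^*=1$, the observer for mode $2$ tracks $3x_k/2$ instead of $x_k$.

The second error cannot be repaired by assuming the divergence that the argument tries to establish. In case (a) the state diverges, and so does the difference $(x_k/2,\,x_k/3)^\top$ between the noise-free outputs of the two modes at the true state. The widths are also bounded, by (O4). A valid condition must compare the modes at \emph{different} states.

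\subsection{A Sufficient Condition}
Let $E=[\,I_n\;\;0\,]$, so that $Ez=x$. Let $K_q=[\,M_q\;\;-I_p\,]$ for $q\in\cQ_b$, and let $K_q$ have no rows otherwise.

\begin{assumption}[Pairwise Detectability]\label{ass:rank}
For all distinct $s,q\in\cQ$ and all complex $\lambda$ with $|\lambda|\ge1$, the matrix
\[
P_{sq}(\lambda)=
\begin{bmatrix}
\lambda E-A_s&0\\
K_s&0\\
0&\lambda E-A_q\\
0&K_q\\
C_s&-C_q
\end{bmatrix}
\]
has full column rank.
\end{assumption}

When $s,q\in\cQ_b$, this is the usual Hautus detectability test for the two linear closed loops, run side by side and observed through the difference of their outputs.

\begin{thm}[A False Mode Bounds the State]\label{thm:main}
Suppose Assumptions~\ref{ass:lin} and~\ref{ass:rank} and (O1)--(O3) hold. There are $c>0$ and $N\ge1$ such that, for every run, every $q\ne q^*$ and every $k\ge1$,
\[
q\in\hQ_{k+N}\quad\Longrightarrow\quad\|x_k\|\le c\,(1+\delta^q_{k+N}).
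\]
\end{thm}
\begin{proof}
Write $s=q^*$. Take $N$ from Proposition~\ref{prop:bezout} for $P_{sq}$, and put $\delta=\delta^q_{k+N}$. For $1\le j\le k+N$, pick any point $\zeta_j\in Z^q_j$. By (O1)--(O3), for $1\le j<k+N$,
\begin{itemize}
\item $E\zeta_{j+1}$ and $A_q\zeta_j$ both lie in $Y^q_{j+1}$;
\item $y_j$ and $C_q\zeta_j$ both lie in $\hull(C_qZ^q_j)+\cB$;
\item if $q\in\cQ_b$, the attack part of $\zeta_j$ and $M_qE\zeta_j$ both lie in $\hull(M_qY^q_j)+\cB$.
\end{itemize}
Each of these boxes has width $O(1+\delta)$, with a constant that depends only on the model. Hence
\[
E\zeta_{j+1}-A_q\zeta_j,\qquad y_j-C_q\zeta_j,\qquad K_q\zeta_j
\]
are all $O(1+\delta)$. By Assumption~\ref{ass:lin}, the same three expressions for the true trajectory $z_j$ and mode $s$ have norm at most $\beta$. Subtracting the two output expressions cancels $y_j$, so $\eta_j=(z_j,\zeta_j)$ satisfies
\[
(P_{sq}(\sigma)\eta)_j=O(1+\delta),\qquad 1\le j<k+N .
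\]
The states $x_1,\dots,x_N$ are bounded uniformly over runs, because $\mathcal X_0,\mathcal W$ are bounded and $f^s,\mu^s$ are Lipschitz. Proposition~\ref{prop:bezout}, applied to the coordinates of $x$, now gives $\|x_k\|=O(1+\delta)$.

Finally, take the largest $c$ and $N$ over the finitely many pairs. This is allowed because $\hQ_k$ is nonincreasing and $\delta^q_k$ is nondecreasing in $k$.
\end{proof}

\begin{cor}[Mode-Detectability]\label{cor:main}
Suppose the hypotheses of Theorem~\ref{thm:main} hold.
\begin{enumerate}[i)]
\item If all $\delta^q_k$ are bounded by a constant independent of the run, there is $R$ such that $\|x_k\|>R$, $k\ge1$, implies $\hQ_{k+N}\subseteq\{q^*\}$. In particular, all false modes are eliminated on every unbounded run.
\item Suppose all $\delta^q_k$ are bounded by a polynomial in $k$ independent of the run. If there are $a>0$ and $\gamma>1$ with $\|x_k\|\ge a\gamma^k$ for all runs and all $k$, then \eqref{eq:sys} is uniformly mode-detectable.
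\end{enumerate}
\end{cor}
\begin{proof}
For i), take $R=c(1+\sup\delta^q_k)$. For ii), let $h$ be the polynomial and choose $k\ge1$ with $a\gamma^k>c(1+h(k+N))$. By Theorem~\ref{thm:main}, no false mode lies in $\hQ_{k+N}$.
\end{proof}

Lemma~\ref{lem:width} gives a test for the width hypotheses. The next proposition gives one for the growth hypothesis, and takes the place of \cite[Corollary~2]{KJY}. It requires the initial box to be far enough out in an unstable direction.

\begin{prop}[Escape]\label{prop:escape}
Suppose that all runs of a mode satisfy $\|x_{k+1}-Fx_k\|\le b$. Let $\ell$ be a complex row vector with $\|\ell\|_1=1$ and $\ell F=\lambda\ell$, where $|\lambda|>1$. If
\[
a:=\min_{x\in\mathcal X_0}|\ell x|-\frac{b}{|\lambda|-1}>0,
\]
then $\|x_k\|\ge a|\lambda|^k$ on all runs of that mode.
\end{prop}
\begin{proof}
Put $t_k=|\ell x_k|-b/(|\lambda|-1)$. From $|\ell x_{k+1}|\ge|\lambda||\ell x_k|-b$ we get $t_{k+1}\ge|\lambda|t_k$. Also $t_0\ge a$ and $\|x_k\|\ge t_k$.
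\end{proof}

When the policy slopes are known, no weaker condition on the slopes can replace Assumption~\ref{ass:rank} in Corollary~\ref{cor:main}\,i). We do not claim this for modes outside $\cQ_b$.

\begin{prop}[Necessity for Known Slopes]\label{prop:nec}
Let $s,q\in\cQ_b$ be distinct, and let $P_{sq}(\lambda)$ lose column rank at some $|\lambda|\ge1$. Consider the linear modes $f^i=A_iz+w$, $g^i=C_iz+v$, $\mu^i=M_ix$, $i\in\{s,q\}$. Assume $0\in\mathcal X_0$, $0\in\mathcal V$ and $0\in\operatorname{int}\mathcal W$. Then there is an unbounded run on which every sound rule retains both modes forever.
\end{prop}
\begin{proof}
Let $(\xi,\xi')\ne0$ lie in the kernel of $P_{sq}(\lambda)$. The rows $K_s,K_q$ determine the attack parts from the state parts. After exchanging the modes if necessary, we thus have $E\xi\ne0$. Put $u=\lambda/|\lambda|$ and $t_k=u^k\sum_{j=0}^{k-1}|\lambda|^j$. Then
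\[
t_0=0,\qquad t_{k+1}=\lambda t_k+u^{k+1},\qquad |t_k|\ge k .
\]
Multiplying the kernel vector by $\sqrt{-1}$ if necessary, we may assume that $\operatorname{Re}(t_kE\xi)$ is unbounded.

For small $\epsilon>0$, the sequences $\epsilon\operatorname{Re}(t_k\xi)$ and $\epsilon\operatorname{Re}(t_k\xi')$ are runs of modes $s$ and $q$. Their process noises are $\epsilon\operatorname{Re}(u^{k+1}E\xi)$ and $\epsilon\operatorname{Re}(u^{k+1}E\xi')$, and we take $v_k=0$. Their outputs coincide because $C_s\xi=C_q\xi'$, so a sound rule retains both modes.
\end{proof}

\section{Illustrative Examples}
In both examples the observer is assumed to satisfy (O1)--(O4), and $\mathcal X_0$ and the noise bounds are those of \eqref{eq:ce}.

First, take case (a) of \eqref{eq:ce} with $\mu^2(x)=mx$ and $\cQ_b=\cQ$. A kernel vector $(x,d,x',d')$ of $P_{12}(\lambda)$ satisfies $d=x/2$, $d'=mx'$ and
\[
(\lambda-3)x=(\lambda-3)x'=0,\quad \tfrac32x=x',\quad x=(1+m)x' .
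\]
A nonzero solution exists only for $\lambda=3$ and $m=-1/3$. Moreover, $\Gamma_q=0$ and $x_k\ge2^{k+1}$. By Lemma~\ref{lem:width} and Corollary~\ref{cor:main}, the system is uniformly mode-detectable for every $m\ne-1/3$. The exceptional value is the one in Theorem~\ref{thm:false}.

Second, suppose the policies are arbitrary Lipschitz maps, so that $\cQ_b=\emptyset$. Let there be three sensors, and let mode $q\in\{1,2\}$ both attack sensor $q$ and switch the plant:
\[
x_{k+1}=(q+2)x_k+w_k,\qquad y_k=\mathbf 1x_k+e_qd_k+v_k .
\]
For a kernel vector of $P_{12}(\lambda)$, the third sensor gives $x=x'$, and the other two give $d=d'=0$. Then $(\lambda-3)x=(\lambda-4)x=0$ gives $x=0$, so Assumption~\ref{ass:rank} holds. Each $C_q$ has full column rank, so $r^q=0$ and $\Gamma_q=0$. Again $x_k\ge2^{k+1}$, and the system is uniformly mode-detectable.

\section{Conclusion}
The hypotheses of \cite[Theorem~1]{KJY} do not imply mode-detectability under any rule that retains the true mode. For modes that are linear up to bounded errors and pairwise detectable, and for observers satisfying (O1)--(O3), a false mode survives only while the true state is at most of the order of one plus that mode's interval widths. Elimination follows once the state outgrows the widths. These results give no general guarantee for bounded runs, or for modes that are not within a bounded distance of linear ones.

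\end{document}
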